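# Inattentive Wage Setting

Claude

*Autonomous unpublished manuscript*

## The Regret–Information Frontier of a Prior-Free Monopsonist

**Abstract.** We study the wage-setting problem of [Gonzalez, 2023] when the wage path may carry at most $C$ bits of information about the $K$ workers. We assume that productivity is at least the reservation wage, that the welfare weight $\lambda\in[0,1)$ is fixed, and that $C$ exceeds a constant multiple of $\log^7K$. Rates are stated up to logarithmic factors. If information means Shannon capacity, as in rational inattention, the minimax regret is $K^{3/4}C^{-1/4}+K^{2/3}$, both for i.i.d. workers and against an oblivious adversary. If it means transmitted bits, the i.i.d. rate is unchanged, but the adversarial rate becomes $K/C+K^{2/3}$. The two notions are therefore exponentially far apart: adversarial regret $O(K^{3/4})$ is attainable with polylogarithmic capacity, yet requires $\Omega(K^{1/4})$ bits. The adversarial upper bounds are existence results, obtained by minimax duality.

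## 1 Introduction

### Motivation

- [Gonzalez, 2023] models a monopsonist who has no prior, posts a wage to each worker, and sees productivity only after hiring. That work gives regret bounds of order $K^{2/3}$, up to logarithms, for this problem (the GMP).
- It also asks what limited information processing does to the firm. It cites [Sims, 2003], but models the limit by erasing feedback at random.
- In Sims's theory the agent chooses what to attend to, subject to a bound on the mutual information between states and actions. We ask how small that bound can be before the $K^{2/3}$ rate is lost, and which rate replaces it.
- Mutual information is usually justified as the length of an efficient code. We also ask whether this justification holds for a firm that must act in real time without a prior.

### Key Results

Assume $u_i\ge v_i$ for every worker, a fixed $\lambda\in[0,1)$, and a total budget $C\ge c\log^7K$ for a large enough constant $c$. Up to logarithmic factors, the minimax regret is:

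| Budget | Stochastic | Oblivious adversary |
|---|---|---|
| Shannon capacity $C$ | $K^{3/4}C^{-1/4}+K^{2/3}$ | $K^{3/4}C^{-1/4}+K^{2/3}$ |
| $C$ transmitted bits | $K^{3/4}C^{-1/4}+K^{2/3}$ | $K/C+K^{2/3}$ |

- **The main result is the upper right entry.** Under Shannon capacity, arbitrary changes in the workforce cost at most logarithmic factors over the i.i.d. case.
- **Capacity can understate communication exponentially.** This follows from the right column, and it also holds under full feedback.
- **The $K^{2/3}$ rate needs a budget of about $K^{1/3}$** in all four cases, and that budget suffices.

### Literature Review

- **Adaptive policy design.** The unconstrained rate goes back to posted pricing [Kleinberg and Leighton, 2003] and welfare maximisation [Cesa-Bianchi et al., 2022].
- **Information requirements of stochastic bandits.** The closest work is [Huang et al., 2026] and [Lyu and Huang, 2026], on memory and batches. They show that low regret forces the actions to encode which arms or cells are good, and the latter obtain the tight trade-off for Lipschitz bandits. Our left column is the GMP counterpart of those results. In particular, Theorem 5 follows their decoding argument, and we claim only its embedding into labour supply curves. Their results concern stochastic environments.
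- **Other information constraints.** [Shamir, 2014] limits the bits extracted per round. [Shufaro et al., 2025] relate Bayesian regret to information about the optimal action.
- **Lazy learning.** Couplings with few switches come from [Kalai and Vempala, 2005] and [Geulen et al., 2010]. Theorem 6 adapts the block construction of [Altschuler and Talwar, 2018] from switches to entropy. It also shows that a small switching budget cannot by itself give our main result.
- **Bayesian tools.** We use the information-ratio argument of [Russo and Van Roy, 2016], combined with minimax duality as in [Bubeck et al., 2015] and [Lattimore and Szepesvári, 2019].
- **Information versus communication.** An exponential gap is known for interactive protocols [Ganor et al., 2014]. We know of no earlier such gap for regret minimisation.

## 2 Set-Up

Worker $i\in[K]$ has productivity $u_i$ and reservation wage $v_i$, with $0\le v_i\le u_i\le1$. The firm posts $x_i\in[0,1]$ and observes $\mathbb 1(x_i\ge v_i)$. It also observes $u_i$ if the worker accepts. Welfare and regret are

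$$S_i(x)=\mathbb 1(x\ge v_i)\big(u_i-x+\lambda(x-v_i)\big),\qquad \mathcal R=\mathbb E\Big[\sup_x\sum_iS_i(x)-\sum_iS_i(x_i)\Big].\tag{1}$$

Here $\lambda\in[0,1)$, so $|S_i|\le1$. Workers are either i.i.d. (*stochastic*) or an arbitrary sequence fixed in advance (*adversarial*).

The condition $u_i\ge v_i$ says that every match creates surplus. It holds in the examples $V=0.5u$ and $V=u^2$ of [Gonzalez, 2023], although that work does not impose it. Some restriction is needed: on all of $[0,1]^2$, regret is linear already for $\lambda=0$ and i.i.d. workers [Cesa-Bianchi et al., 2024, Theorem 1]. We use the condition only through

$$S_i(x')\ge S_i(x)-(x'-x)\qquad\text{for }x\le x'.\tag{2}$$

This is immediate unless $x<v_i\le x'$. In that case $S_i(x)=0$ and $S_i(x')\ge v_i-x'>x-x'$.

A policy $\pi$ computes $x_i$ from past feedback and a random seed $\omega$ that is independent of the workers. Write $Z=(u_i,v_i)_{i\le K}$ and $X=(x_i)_{i\le K}$.

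**Definition 1: Information Budgets.** The *capacity* of $\pi$ is $\operatorname{Cap}(\pi)=\sup I(Z;X)$, measured in bits, where the supremum is over all laws of $Z$. The policy is *$C$-bit* if, for each seed, $X$ takes at most $2^C$ values as $Z$ varies.

- Capacity is a prior-free form of Sims's constraint. By causality, $I(Z;X)=\sum_iI(Z_{<i};x_i\mid x_{<i})$, the total flow of information into wages.
- The $C$-bit class includes every firm whose hiring office sees the feedback and sends at most $C$ bits to the wage setter. The two share the seed, and information conveyed by timing counts.
- A $C$-bit policy has capacity at most $C$, since $I(Z;X)\le I(Z;X\mid\omega)\le H(X\mid\omega)\le C$.

**Notation.** Throughout, $K\ge64$, $L=\lceil\log_2K\rceil+1$ and $\kappa=(1-\lambda)/4$. Constants in $O(\cdot)$ are absolute, and $\Omega_\lambda$ allows dependence on $\lambda$. KL divergences are in nats.

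For nonnegative vectors put $|r|=\sum_br(b)$, $\hat r=r/|r|$ and $h^2(r,r')=\sum_b(\sqrt{r(b)}-\sqrt{r'(b)})^2$. The *quadratic variation* of a sequence $r=(r_1,\dots,r_K)$ is

$$D(r)=\sum_b\ \max_{k,\ i_0<\dots<i_k}\ \sum_{l=1}^k\Big(\sqrt{r_{i_l}(b)}-\sqrt{r_{i_{l-1}}(b)}\Big)^2 .$$

Thus $\sum h^2(r_s,r_t)\le D(r)$ over any family of intervals $[s,t]$ with disjoint interiors.

## 3 Algorithmic Bounds

### Algorithm

Against a fixed sequence, regret depends only on the marginal law of each wage. Capacity depends on their joint law. The following sampler produces prescribed marginals with a joint law that reveals little.

A *lazy chain* for distributions $w_1,\dots,w_K$ starts at $b_1\sim w_1$. From $b_{i-1}=b$ it stays with probability $\min\{1,w_i(b)/w_{i-1}(b)\}$, and otherwise moves to a draw proportional to $(w_i-w_{i-1})_+$. Then $b_i\sim w_i$, and a switch occurs with probability $\frac12\|w_i-w_{i-1}\|_1$.

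Write $[i]_j=2^j\lfloor i/2^j\rfloor$.

> **Algorithm 1: Quiet Sampler**
>
> **Input**, one per period: $r_1,\dots,r_K\in\mathbb R_+^B$ with $\frac12\le|r_i|\le1$.
>
> **Set** $\delta=1/(12L)$ and $y_0=0$. Draw $j$ uniformly from $\{0,\dots,L-1\}$, and draw a fair sign $\sigma_0$.
>
> **For** $i=1,\dots,K$:
>
> 1. For each $b$, keep $w_i(b)=w_{i-1}(b)$ if $i>1$ and $|r_i(b)-w_{i-1}(b)|\le\delta w_{i-1}(b)$. Otherwise set $w_i(b)=r_i(b)$.
> 2. Advance two independent lazy chains $b_i,b_i'$ for $(\hat w_i)$.
> 3. Put $\rho_i=\hat r_i/\hat w_i$ coordinatewise, with $0/0=1$. Put $y_i=\rho_i(b_i)-\rho_i(b_i')$.
> 4. If $2^j$ divides $i$, draw a fresh sign $\sigma_i\in\{\pm1\}$ with mean $L(y_i-y_{[i]_{j+1}})$.
> 5. Output $o_i=b_i$ if $\sigma_{[i]_j}=1$, and $o_i=b_i'$ otherwise.

The two chains follow large movements of the target. Small movements are absorbed by slightly biased choices between the two chains, made on one random time scale.

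**Proposition 2: Quiet Sampling.** Let $B\le K$. There is a law $Q$ on $[B]^K$ such that, for every fixed input $r$, Algorithm 1 satisfies $o_i\sim\hat r_i$ for all $i$, and

$$\mathrm{KL}\big(\operatorname{law}(o_1,\dots,o_K)\,\|\,Q\big)=O\big(L+L^3D(r)\big).$$

Bayesian posteriors have polylogarithmic quadratic variation with high probability, whatever the prior (Lemma 10). Exploiting a posterior is therefore almost free. The rest of the budget goes to directing experimentation, which we do on $M$ coarse cells of wages.

### Upper Bounds

**Theorem 3: Adversarial Upper Bounds.** There is an absolute constant $c_0$ such that the following holds for $C\ge c_0L^7$.

(a) Some policy with capacity at most $C$ has, on every fixed sequence with $u_i\ge v_i$,
$$\mathcal R=O\big(L\,K^{3/4}C^{-1/4}+L^{1/3}K^{2/3}\big).$$

(b) Some $C$-bit policy has, on every such sequence,
$$\mathcal R=O\big(L^5K/C+L^{1/3}K^{2/3}\big).$$

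**Proposition 4: Stochastic Upper Bound with Bits.** For $C\ge c_0L^7$, some $C$-bit policy attains the bound of Theorem 3(a) for all i.i.d. workers with $u_i\ge v_i$.

### Lower Bounds

**Theorem 5: Stochastic Lower Bound on Capacity.** Let $C\ge1$. For every policy with capacity at most $C$, there is an i.i.d. environment with $u_i\equiv1$ in which
$$\mathcal R\ge c\kappa\big(K^{3/4}C^{-1/4}+K^{2/3}\big),$$
where $c>0$ is absolute.

**Theorem 6: Adversarial Lower Bound on Bits.** Let $1\le C\le\kappa\sqrt{K/3}$. For every $C$-bit policy there is a fixed sequence with $u_i\equiv1$ on which
$$\mathcal R\ge\frac{\kappa^2K}{12C}.$$
This holds even under *full feedback*, where $(u_i,v_i)$ is revealed after every period.

### Corollaries

**Corollary 7: The Frontier.** For fixed $\lambda\in[0,1)$, workers with $u_i\ge v_i$, and $C\ge c_0L^7$, the table in Section 1 holds up to powers of $L$. Regret $O(K^{2/3}L^{1/3})$ requires capacity $\Omega_\lambda(K^{1/3}L^{-4/3})$ even for i.i.d. workers. It is attainable against an oblivious adversary with $O(K^{1/3}L^{14/3})$ bits.

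**Corollary 8: Capacity Is Not Communication.** Fix $\lambda\in[0,1)$ and consider an oblivious adversary with $u_i\ge v_i$.

(a) Regret $O(K^{3/4})$ is attainable with capacity $O(L^7)$, but requires $\Omega_\lambda(K^{1/4})$ bits.

(b) Under full feedback, regret $O(\sqrt{KL})$ is attainable with capacity $O(L^7)$, but requires $\Omega_\lambda(\sqrt{K/L})$ bits.

## 4 Interpretation

- **Why capacity is needed.** A narrow welfare peak may hide in any promising range of wages. The firm must test all such ranges and avoid the others, so its wages reveal which ranges are promising. Under full feedback no testing is needed, and polylogarithmic capacity suffices.
- **Why bits cost more.** In the instance behind Theorem 6, labour supply is redrawn $n$ times. Tilting each wage decision by about $n^{-1/2}$ towards the current state keeps up with the best fixed wage. A tilt of size $t$ costs about $t^2$ in mutual information, so the total stays bounded. It costs at least order $t$ in bits, because shocks that have not yet happened cannot be coded jointly with the present one.

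## 5 Conclusion

For workers with $u_i\ge v_i$ and budgets $C\ge c_0L^7$, we have determined the regret–information frontier of the GMP up to logarithmic factors. Whether an adversarial workforce is harder than an i.i.d. one depends on how information is counted.

We have not optimised the logarithms or determined the frontier for smaller budgets. The policies in Theorem 3 come from a minimax argument, and we do not show that they can be computed efficiently. The budgets limit what reaches the wage, and do not limit the memory of whoever observes the workers. Adaptive adversaries are not covered.

## 6 Additional Material

### Proof of Proposition 2

We use twice that, in any norm, $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$. Applied to square roots in $\ell_2$, it gives

$$h^2(\hat r_s,\hat r_t)\le8h^2(r_s,r_t).\tag{3}$$

**Marginals.** Step 1 ensures $|r_i(b)-w_i(b)|\le\delta w_i(b)$. Hence $|w_i|\ge1/3$ and $|\rho_i(b)-1|\le2\delta/(1-\delta)\le3\delta$. So $|y_i|\le1/(2L)$, and the means in Step 4 lie in $[-1,1]$.

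Condition on the two chains and average over $j$. Since $[i]_L=0$, the sign used in period $i$ has mean
$$\sum_{j<L}\big(y_{[i]_j}-y_{[i]_{j+1}}\big)=y_i.$$
The chains are independent and $\mathbb E\rho_i(b_i)=1$. Therefore
$$\mathbb P(o_i=b)=2\hat w_i(b)\cdot\frac{1+\rho_i(b)-1}{2}=\hat r_i(b).$$

**Path length.** Suppose Step 1 changes a coordinate from $w$ to $w'$. Then $|w'-w|>\delta w$, so $w+w'\le3|w'-w|/\delta$ and
$$(\sqrt{w'}-\sqrt w)^2\ge\frac{(w'-w)^2}{2(w+w')}\ge\frac\delta6|w'-w|.$$
The successive values of $w_\cdot(b)$ form a subsequence of $r_\cdot(b)$. Define $\Lambda_{s,t}=\sum_{s<i\le t}\|\hat w_i-\hat w_{i-1}\|_1$. Then
$$\Lambda_{1,K}\le6\sum_{i>1}\|w_i-w_{i-1}\|_1\le36D(r)/\delta=O(LD(r)).$$

**Increments of $y$.** For $1\le s<t$ we have, coordinatewise,
$$\sqrt{\hat w_s}\,(\sqrt{\rho_t}-\sqrt{\rho_s})=\sqrt{\rho_t}\,(\sqrt{\hat w_s}-\sqrt{\hat w_t})+(\sqrt{\hat r_t}-\sqrt{\hat r_s}).$$
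Using $\rho\le2$, the bound $h^2(\hat w_s,\hat w_t)\le\Lambda_{s,t}$ and (3), we get
$$\sum_b\hat w_s(b)\big(\rho_t(b)-\rho_s(b)\big)^2\le32\Lambda_{s,t}+128h^2(r_s,r_t).$$
Also $\mathbb P(b_s\ne b_t)\le\Lambda_{s,t}$. Hence

$$\mathbb E(y_t-y_s)^2\le4\,\mathbb E\big(\rho_t(b_t)-\rho_s(b_s)\big)^2=O\big(\Lambda_{s,t}+h^2(r_s,r_t)\big).\tag{4}$$

**Reference law.** Define $Q$ by applying Step 5 to a uniform $j$, fair signs, and two independent reference chains. A reference chain starts uniformly and is redrawn uniformly with probability $1/K$ in each period.

A path with $N$ switches has reference probability at least $(eB)^{-1}(KB)^{-N}$. The two lazy chains therefore have divergence $O(L+L\Lambda_{1,K})$ from the reference chains.

A sign with mean $m$ has divergence at most $m^2$ from a fair sign. Given $j$, the signs thus contribute at most
$$L^2\sum_t\mathbb E(y_t-y_{t-2^j})^2,$$
where $t\le K$ runs over the odd multiples of $2^j$. The term $t=2^j$ contributes at most $1/4$. The other intervals $[t-2^j,t]$ are disjoint, so by (4) they contribute $O(L^2(\Lambda_{1,K}+D(r)))=O(L^3D(r))$.

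The chain rule and data processing finish the proof. ∎

### Two Martingale Lemmas

**Lemma 9: Tail Bound.** Let $\xi_k\in[0,\Gamma]$ be a finite sequence adapted to $(\mathcal G_k)$, with $\mathbb E[\sum_{l>k}\xi_l\mid\mathcal G_k]\le\Gamma$ for all $k\ge0$. Then $\mathbb P(\sum_k\xi_k>6\Gamma L)\le4^{-L}$.

*Proof.* Stop whenever the sum accumulated since the previous stop exceeds $2\Gamma$. Each stretch contributes at most $3\Gamma$. By Markov's inequality, each further stop has conditional probability at most $1/2$. A total above $6\Gamma L$ requires at least $2L$ stops. ∎

**Lemma 10: Variation of a Posterior.** Let $p_1,\dots,p_K$ be a martingale of distributions on $B\le K$ points. Then $D(p)\le12L^4$ with probability at least $1-L4^{-L}$.

*Proof.* We use the dyadic decomposition of Rademacher and Menshov. For $s<t$, with entropy in nats,
$$\mathbb E[h^2(p_s,p_t)\mid\mathcal F_s]\le\mathbb E[\mathrm{KL}(p_t\|p_s)\mid\mathcal F_s]=H(p_s)-\mathbb E[H(p_t)\mid\mathcal F_s].$$
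Fix $j<L$, and sum $h^2(p_s,p_t)$ over the intervals $[s,t]=[k2^j,(k+1)2^j]\subseteq[1,K]$. Since $h^2\le2$ and $H\le L$, Lemma 9 applies with $\Gamma=L$. So the sum is at most $6L^2$, except with probability $4^{-L}$.

Every interval with integer endpoints splits into at most $2L$ dyadic intervals. Intervals with disjoint interiors use different ones. Cauchy–Schwarz in each coordinate now gives $D(p)\le2L\cdot L\cdot6L^2$. ∎

### Discretisation and Plans

Fix $B\le K$ and put $\epsilon=1/B$. The firm uses only the grid wages $b/B$ for $b\in[B]$, and we write $S_i(b)$ for $S_i(b/B)$.

Round $u_i$ and $v_i$ up to the grid. This preserves $u_i\ge v_i$ and all acceptance decisions at grid wages, and it changes $S_i(b)$ by at most $\epsilon$. The firm can compute the rounded feedback. By (2), true regret exceeds *grid regret*, meaning regret on rounded workers against the best grid wage, by at most $3\epsilon K$.

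For rounded workers, with $G_i(b)=\mathbb 1(b/B\ge v_i)$,

$$S_i(b)=G_i(b)\,(u_i-b/B)+\frac\lambda B\sum_{c<b}G_i(c).\tag{5}$$

Now let $B=Mn$ with $n\ge4$, and split the grid into $M$ *cells* of $n$ consecutive wages.

A *plan* maps its record so far to cell weights $(q_{iJ})_J$ and a vector $r_i\ge0$ with $|r_i|=1-\sum_Jq_{iJ}\ge1/2$. In period $i$ it acts as follows.

- With probability $q_{iJ}$ it *probes* cell $J$. It posts a uniform wage in $J$ and records that wage and its feedback.
- Otherwise it posts a wage drawn from $\hat r_i$, and records only that no probe occurred.

A plan is *regular* if three conditions hold on every record:

- $D(r)\le50L^4$;
- all weights are integer powers of two in $[\epsilon/(16M),1]$;
- the weights change at most $60ML^2$ times in total, counted over all cells.

**Lemma 11: Regular Plans Suffice.** Some finite mixture of regular plans has grid regret $O\big(K/B+B\sqrt{KL/M}\big)$ on every rounded sequence.

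*Proof.* There are finitely many rounded sequences. The regret vectors of regular plans therefore have a compact closed convex hull in a finite-dimensional space. By the minimax theorem, it suffices to find for each prior a regular plan with the stated Bayesian regret. Passing from the closed hull to a finite mixture costs at most $1$.

**Construction.** Fix a prior. Let $A$ be the best grid wage in hindsight, with ties broken by a fixed rule. Let $\mathcal F_i$ be the record before period $i$, and let $p_i=\mathbb P(A=\cdot\mid\mathcal F_i)$. Let $e_J$ be the unit mass at the top wage of $J$. Define
$$g_{iJ}=\epsilon\big(Mp_i(J)+1/M\big),\qquad p_i'=\big(1-\epsilon(M+1)\big)p_i+\sum_Jg_{iJ}e_J .$$
Both are martingales. Each $p_i'$ is a distribution, because $\sum_Jg_{iJ}=\epsilon(M+1)\le1/2$.

For each cell keep a stored value $\bar g_J$, initially $g_{1J}$. Reset it to $g_{iJ}$ whenever $g_{iJ}/\bar g_J\notin(1/2,2)$. Let $q_{iJ}$ be the largest power of two not exceeding $\min(\bar g_J,\epsilon)/4$. Then

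$$\tfrac1{16}\min(g_{iJ},\epsilon)\le q_{iJ}\le\min(g_{iJ}/2,\ \epsilon).\tag{6}$$

Finally, put $r_i=p_i'-\sum_Jq_{iJ}e_J$.

**Cost of experimentation.** The plan's wage distribution is obtained from $p_i$ by three moves. For any worker, their welfare costs are as follows.

1. A fraction $\epsilon M$ of $p_i$ moves to the top of its own cell. By (2), this costs at most $\epsilon$.
2. A fraction $\epsilon$ of $p_i$ is spread evenly over the tops of all cells. This costs at most $2\epsilon$.
3. Mass $q_{iJ}$ moves from the top of $J$ to the uniform law on $J$. On a cell that does not contain $v_i$, the function $S_i$ is nonincreasing, so nothing is lost. The one remaining cell costs at most $2\epsilon$, by (6).

So the conditional regret in period $i$ is at most $5\epsilon+\Delta_i$, where
$$\Delta_i=\sum_bp_i(b)\Big(\mathbb E[S_i(b)\mid\mathcal F_i,A=b]-\mathbb E[S_i(b)\mid\mathcal F_i]\Big).$$

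**Information ratio.** Consider the feedback that wage $c$ would produce in period $i$. Let $d_{bc}$ be the total variation distance between its law given $(\mathcal F_i,A=b)$ and its law given $\mathcal F_i$. By (5),
$$\Delta_i\le2\sum_bp_i(b)d_{bb}+\frac1B\sum_{b,c}p_i(b)d_{bc}.$$
Wage $c\in J$ is probed with probability $\alpha_c=q_{iJ}/n$. Let $I_i$ be the mutual information, in nats and given the realised $\mathcal F_i$, between $A$ and the new entry of the record. Pinsker's inequality gives
$$I_i\ge2\sum_{b,c}\alpha_c\,p_i(b)\,d_{bc}^2.$$
By (6), $\alpha_c\ge1/(16B^2)$, and
$$\sum_b\frac{p_i(b)}{\alpha_b}\le16n\sum_J\Big(\frac{p_i(J)}{g_{iJ}}+\frac{p_i(J)}\epsilon\Big)\le\frac{32B^2}M .$$
Applying Cauchy–Schwarz to each of the two sums yields
$$\Delta_i\le8B\sqrt{I_i/M}+\sqrt{8BI_i}\le11B\sqrt{I_i/M}.$$
Since $\sum_i\mathbb EI_i\le\ln B\le L$, the Bayesian regret is at most $5K/B+11B\sqrt{KL/M}$.

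**Regularity.** Fix a cell and drop the index $J$. The function $\phi(y)=y-1-\ln y$ is nonnegative, and it exceeds $1/6$ outside $(1/2,2)$. For successive reset times $\tau\le\tau'$, capped at $K$, optional stopping gives
$$\mathbb E[\phi(g_{\tau'}/g_\tau)\mid\mathcal F_\tau]=\mathbb E[\ln g_\tau-\ln g_{\tau'}\mid\mathcal F_\tau].$$
The range of $\ln g$ has length at most $\ln(M^2+1)$. Telescoping shows that, from any time on, the expected number of further resets is at most $1+6\ln(M^2+1)\le10L$. By Lemma 9, the cell has at most $60L^2$ resets, except with probability $4^{-L}$.

Together with Lemma 10, this shows that, except with probability $(M+L)4^{-L}\le1/K$, the weights change at most $60ML^2$ times and $D(p')\le12L^4$. On that event,
$$D(q)\le\sum_{i,J}|q_{i+1,J}-q_{iJ}|\le60ML^2\epsilon\le15L^2.$$
For numbers $0\le q\le a/2$ and $0\le q'\le a'/2$, rationalising the difference gives
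$$\big|\sqrt{a-q}-\sqrt{a'-q'}\big|\le\sqrt2\,\big|\sqrt a-\sqrt{a'}\big|+\big|\sqrt q-\sqrt{q'}\big|.$$
Hence $D(r)\le4D(p')+2D(q)\le50L^4$ on the same event.

Modify the plan by freezing $(q_i,r_i)$ at its previous value as soon as a regularity bound would be violated. The modified plan is regular, and its Bayesian regret is larger by at most $2$. ∎

### Proof of Theorem 3

Let $\omega_0$ be the part of the seed that selects a plan from Lemma 11 and supplies the uniform variables that decide the probes. Given $(Z,\omega_0)$, the sequences $q$ and $r$ are determined. This is because feedback outside probes is never recorded.

Feed $r$ to a sampler with independent randomness, and post its output $o_i$ in every period without a probe. Then $X$ is a function of $(\omega_0,q,o)$.

Each change of a weight is described by a period, a cell and a new value. So regular plans have only $2^{O(ML^3)}$ possible paths $q$.

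**(a)** Use Algorithm 1 as the sampler. Its marginals are exact, so the regret is that of the mixture of plans. For every law of $Z$, Proposition 2 gives, in nats,
$$I(Z;X)\le H(q\mid\omega_0)+I(Z;o\mid q,\omega_0)\le O(ML^3)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(o\mid r)\,\|\,Q\big)=O(ML^3+L^7).$$
For a large constant $c_1$, choose

$$M=\Big\lfloor\min\Big\{\frac C{c_1L^3},\ (K/L)^{1/3}\Big\}\Big\rfloor,\qquad n=4\Big\lceil\Big(\frac K{LM^3}\Big)^{1/4}\Big\rceil.\tag{7}$$

If $c_0$ is large enough, then $M\ge1$ and the capacity is at most $C$. Also $4(KM/L)^{1/4}\le B\le8(KM/L)^{1/4}\le K$. Lemma 11 gives regret $O(K^{3/4}(L/M)^{1/4})$, which is the claimed bound.

**(b)** Use a different sampler, and write $D=50L^4$. Keep a stored distribution, initially $\hat r_1$. Reset it to $\hat r_i$ whenever the two differ by more than $\epsilon$ in $\ell_1$.

For distributions, $\|p-p'\|_1^2\le4h^2(p,p')$. By (3), the reset sizes $\zeta_k>\epsilon$ therefore satisfy $\sum_k\zeta_k^2\le32D$. So there are at most $32DB^2$ resets, and $\sum_k\zeta_k\le32DB$.

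Run a lazy chain for the stored distributions, but redraw it independently at every $B$-th reset. There are at most $32DB$ redraws.

Given $r$, the numbers of other switches in the stretches between redraws are independent. Each is at most $B$, and their sum $Y$ has mean at most $16DB$. Thus $\mathbb Ee^{Y/B}\le e^{16(e-1)D}\le e^{28D}$. With probability at least $1-1/K$, the chain therefore switches at most $B(60D+L)$ times in all. Freeze it if it would exceed this number.

The law of $o_i$ is now within $\epsilon+2/K$ of $\hat r_i$ in $\ell_1$. This adds $O(K/B)$ to the regret. The output has $2^{O(BL^5)}$ possible paths, so the policy is $O(BL^5)$-bit.

Take $n=4$ and $M=\lfloor\min\{C/(c_1L^5),(K/L)^{1/3}\}\rfloor$. The policy is then $C$-bit, and its regret is $O(K/M+\sqrt{MKL})=O(K/M)$. ∎

### Proof of Proposition 4

Use the grid given by (7) and rounded workers. Initially all grid wages are active. Run phases $k=1,\dots,\lceil\log_2B\rceil$, stopping early if the horizon is reached. Put $N_k=c_24^kL$ for a large integer $c_2$.

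In phase $k$, post each active wage $N_k$ times, and also post $N_k$ uniform grid wages drawn from the seed. These samples estimate the two terms of (5). By Hoeffding's inequality, with probability at least $1-1/K$, in every completed phase $k$ the mean welfare of every active wage is estimated to within $2^{-k}$.

An active wage *survives* if its estimate is within $2^{1-k}$ of the best estimate. For each cell, report its lowest survivor, or report that it has none. The new active set consists of the wages in each cell at or above the reported one. After the last phase, always post the lowest reported wage.

The wage path is determined by the seed and the reports. The reports take $O(ML^2)$ bits, which is at most $C$.

On the event above, the best grid wage stays active, and survivors have gap at most $2^{2-k}$. By (2), wages active in the next phase have gap at most $2^{2-k}+1/M$. The loss against the best mean is therefore at most
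$$\sum_kN_k\Big(B\big(2^{3-k}+1/M\big)+2\Big)+\frac{4K}B+2=O\Big(\frac{B^3L}M+\frac KB\Big).$$
Comparing with the best wage in hindsight adds $O(\sqrt{KL}+K/B)$. By (7), the total is $O(K^{3/4}(L/M)^{1/4})$. ∎

### Proof of Theorem 5

Let $u_i\equiv1$. If $v_i$ has distribution function $G$, mean welfare is
$$s(x)=(1-x)G(x)+\lambda\int_0^xG.$$
Let $R$ be the policy's worst regret over these environments. In each of them, $R\ge\mathbb E\sum_i(\sup s-s(x_i))$.

**Supply curves.** Let $f$ be continuous and piecewise linear on $[0,1/2]$, with $f(0)=0$ and $|f'|\le\kappa$. Define $G$ on $[0,1/2]$ by
$$G(0)=\tfrac14,\qquad(1-x)G'=(1-\lambda)G+f'.$$
Then
$$(1-\lambda)(G-\tfrac14)\le(1-x)G'\le(1-\lambda)(G+\tfrac14).$$
The first inequality gives $G\ge1/4$ and $G'\ge0$. The second gives $G+\frac14\le\frac12(1-x)^{\lambda-1}\le1$. So $G$ is nondecreasing, with values in $[1/4,3/4]$.

Extend $G$ as a constant on $[1/2,1)$ and put the remaining mass at $1$. Then $s=\frac14+f$ on $[0,1/2]$, and $s$ is nonincreasing afterwards. Write $\mathbb P_f$ for this environment.

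**Every flat window is tested.** Let $W=[a,a+\beta)\subseteq[0,1/2]$ be a window on which $f=0$. Let $N(W)$ count the offers in $W$, and put $T=\lceil\beta^{-2}/1536\rceil$. We claim that

$$\max f\le\frac{\kappa\beta}8,\quad T-1\le\frac K2,\quad R\le\frac{\kappa\beta K}{512}\quad\Longrightarrow\quad\mathbb P_f\big(N(W)<T\big)\le\frac1{16}.\tag{8}$$

On $W$ we have $\kappa\le G'\le6\kappa$. Let $\tilde G$ equal $G$ outside $W$, and equal the average of $G$ over $W$ inside it. This is a distribution function, and $|\tilde G-G|\le3\kappa\beta$. Its mean welfare equals $s$ outside $W$ and is at least $\frac14+\kappa\beta/4$ at $a$.

Under $\tilde G$, every offer outside $W$ thus loses at least $\kappa\beta/8$. Hence
$$\tilde{\mathbb P}(N(W)<T)\le\frac{16R}{\kappa\beta K}\le\frac1{32}.$$

The event $\{N(W)<T\}$ is determined by the history stopped just before the response to the $T$-th offer in $W$. Responses outside $W$ have the same law in both environments. Each response inside $W$ contributes divergence at most $\frac{16}3(3\kappa\beta)^2\le3\beta^2$. The stopped histories therefore have divergence at most $3\beta^2(T-1)\le1/512$. By Pinsker's inequality their total variation distance is at most $1/32$, which proves (8).

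**The term $K^{2/3}$.** Let $m=\lceil K^{1/3}\rceil$ and $\beta=1/(4m)$, so that $T-1\le K/2$. Let $f$ vanish on $[0,1/4]$ and rise linearly to $\kappa\beta/8$ at $1/2$.

Either $R>\kappa\beta K/512$, or (8) applies to the $m$ windows that partition $[0,1/4)$. In the second case $R\ge\frac{15}{16}mT\kappa\beta/8$. Both cases give $R\ge c\kappa K^{2/3}$.

**The capacity term.** Let $M=\lceil6C\rceil\le7C$. If $M>K^{1/3}$, then $K^{3/4}C^{-1/4}=O(K^{2/3})$ and we are done. Otherwise put $\Psi=K^{3/4}M^{-1/4}$, and suppose for contradiction that $R\le\kappa\Psi/8192$.

Split $[0,1/2]$ into $M$ pairs of cells, each cell of width $1/(4M)$. A uniform $\theta\in\{0,1\}^M$ marks one cell of each pair as good and the other as bad. On good cells set $f=0$. On bad cells set $f$ equal to $-\kappa$ times the distance to the boundary of the cell.

Call the middle half of a cell its *core*. Split each core into $n=\lceil(K/M^3)^{1/4}\rceil$ windows of width $\beta=1/(8Mn)$. Since $(KM)^{1/4}\le Mn\le2(KM)^{1/4}$, we have
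$$\beta K\ge\Psi/16,\qquad nT\ge\Psi/24,\qquad T-1\le K/2.$$
So (8) applies to every window of a good core. By Markov's inequality, a good core receives fewer than $nT/2$ offers with probability at most $1/8$.

Each offer in a bad core loses at least $\kappa/(16M)$. Averaged over the $M$ pairs, the probability that the bad core receives at least $nT/2$ offers is therefore at most $32R/(\kappa nT)\le1/8$.

Guess that the first cell of a pair is good exactly when its core receives at least $nT/2$ offers. This recovers the coordinates of $\theta$ from $X$ with average error at most $1/4$. Since $\theta\to Z\to X$ is a Markov chain, Fano's inequality and concavity of the binary entropy $H_2$ give
$$\operatorname{Cap}(\pi)\ge I(\theta;X)\ge M\big(1-H_2(1/4)\big)>M/6\ge C.$$
This is a contradiction. Hence $R>\kappa K^{3/4}(7C)^{-1/4}/8192$. ∎

### Proof of Theorem 6

Put $a=1/(2-\lambda)$ and $n=\lceil2C^2/\kappa^2\rceil$, so that $n\le3C^2/\kappa^2\le K$. Form $n$ blocks of length $\ell=\lfloor K/n\rfloor$. Leftover workers have $u=v=1$ and yield zero welfare at every wage.

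Draw independent fair signs $\sigma_1,\dots,\sigma_n$. All workers in block $k$ have $v=a$ if $\sigma_k=1$, and $v=0$ otherwise.

Averaged over the sign, welfare is at most $1/2$ at every wage, with equality at $0$ and at $a$. In block $k$ we have $S_i(a)-S_i(0)=\sigma_k(1-a)$, and $1-a\ge2\kappa$. Khintchine's inequality gives $\mathbb E|\sum_k\sigma_k|\ge\sqrt{n/2}$, so
$$\mathbb E\sup_x\sum_iS_i(x)\ge\frac{n\ell}2+\kappa\ell\sqrt{n/2}\ge\frac{n\ell}2+C\ell .$$

Fix the seed. The wages $X^{(k)}$ of block $k$ are then a function of $\sigma_1,\dots,\sigma_k$. Call block $k$ *responsive* if, given $\sigma_{<k}$, the two values of $\sigma_k$ produce different $X^{(k)}$. The expected number of responsive blocks is
$$\sum_kH\big(X^{(k)}\mid\sigma_{<k}\big)\le\sum_kH\big(X^{(k)}\mid X^{(<k)}\big)=H(X)\le C,$$
with entropy in bits.

A block that is not responsive has conditional expected welfare at most $\ell/2$. A responsive block has at most $\ell$. So the policy earns at most $n\ell/2+C\ell/2$ in expectation.

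Averaging over the seed, the expected regret is at least $C\ell/2\ge CK/(4n)\ge\kappa^2K/(12C)$. Some realisation of the signs attains this bound. ∎

The proof uses only $H(X\mid\omega)\le C$, so variable-length codes do not avoid the bound.

### Proofs of the Corollaries

**Corollary 7.** Combine Theorems 3, 5 and 6 with Proposition 4. A $C$-bit policy has capacity at most $C$, and a guarantee for all fixed sequences covers i.i.d. workers. For $C>\kappa\sqrt{K/3}$, the term $K/C$ is at most a $\lambda$-dependent multiple of $K^{2/3}$, so Theorem 5 covers the range that Theorem 6 omits. The last two claims follow by solving Theorem 5 and Theorem 3(b) for $C$. ∎

**Corollary 8.** Both bit requirements follow from Theorem 6. The policy in (a) is that of Theorem 3(a) with $C=c_0L^7$.

For the policy in (b), take $B=\lceil\sqrt K\rceil$. Use plans that never probe, record all past rounded workers, and satisfy $D(r)\le12L^4$.

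Given a prior, let $r_i=p_i$ be the posterior of the best grid wage $A$. Let $d_b$ be the total variation distance between the laws of worker $i$ given $(\mathcal F_i,A=b)$ and given $\mathcal F_i$. Then
$$\Delta_i\le2\sum_bp_i(b)d_b\le\sqrt{2I_i},$$
so the Bayesian grid regret is at most $\sqrt{2KL}$. By Lemma 10, freezing $r$ before $D(r)$ exceeds $12L^4$ costs $O(1)$.

The minimax step of Lemma 11 gives a finite mixture of such plans with regret $O(\sqrt{KL})$ on every sequence. Implemented with Algorithm 1, it has capacity $O(L^7)$ by Proposition 2. ∎
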